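# Exponential Tracking from Almost Every State for Underactuated Euler–Poincaré Systems on Unimodular Lie Groups: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The equivariant tracking controller of Hampsey, van Goor, Banavar and Mahony is locally asymptotically stable along bounded trajectories of a fully actuated Euler–Poincaré system. Almost global designs on general Lie groups are known, but they also assume full actuation. In this paper the force is confined to a fixed subspace $F$ of the dual Lie algebra. On a connected unimodular matrix Lie group, we show that every feasible trajectory can be tracked by smooth time-varying feedback, with exponential convergence from almost every initial state, if and only if $F$ generates the dual Lie algebra under the symmetric product. For generic inertia this holds exactly when the annihilator of $F$ contains no nonzero ideal, so that one actuator suffices on semisimple groups and on $\mathbf{SE}(3)$. This convergence cannot always be combined with Lyapunov stability. If the trajectory is also bounded and its linearised error dynamics are stabilisable, we obtain local exponential stability with an open basin of full measure, using an arbitrarily small force margin.

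## 1 Introduction

Spacecraft and marine vehicles often have fewer actuators than degrees of freedom, by design or after a failure. The general geometric theory of tracking, however, has been developed mainly for fully actuated systems. An intrinsic framework was given in (Bullo and Murray, 1999). Almost global tracking was obtained on Lie groups in (Maithripala et al., 2006) and on homogeneous Riemannian manifolds in (Welde and Kumar, 2024). In (Hampsey et al., 2024), a group structure on the cotangent bundle is used to define an equivariant error. Theorem 4.3 of that paper proves local asymptotic stability of the resulting controller along bounded trajectories. The design is developed further in (Hampsey et al., 2025), again with full actuation.

For underactuated systems, more is known about controllability than about tracking. An asymmetric rigid body is controllable with one generic torque (Crouch, 1984), and so is a generic finite ensemble of rigid bodies (Agrachev et al., 2016). Recurrence of the free motion (Lobry, 1974) is applied to Lie–Poisson systems in (Manikonda and Krishnaprasad, 2002), and time reversal is used in (Chen and Goodwine, 2023). The algebraic condition studied here appears in (Hu and Šverák, 2018), where it characterises Hörmander's condition for randomly forced geodesic flows. Feedback designs such as (Coron and Keraï, 1996; Bullo et al., 2000) rely on local controllability at rest, which fails for a single actuator (Lewis, 1997).

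A third line of work concerns convergence from almost every state. Smooth feedback with this property is derived from control-Lyapunov functions in (Rifford, 2005). Densities were introduced as certificates of it in (Rantzer, 2001), and used to join local and global controllers in (Rantzer and Ceragioli, 2001). Averaging open-loop inputs against transported densities is the basis of flow matching for control systems (Elamvazhuthi, 2025). We use the last three ideas.

In this paper, we replace full actuation by a sharp algebraic condition on connected unimodular matrix Lie groups. We first determine which actuators satisfy the condition for generic inertia (Theorem 3.1). We then show that it is necessary and sufficient for exponential convergence to every feasible trajectory from almost every state (Theorem 4.3). The trajectory may be unbounded and may have an uncontrollable linearisation. This is an existence result, and it asserts convergence only. For bounded trajectories with stabilisable linearisation we add exponential stability (Theorem 4.5). With full actuation, that theorem covers every bounded trajectory on every connected matrix Lie group, so it strengthens the conclusion of (Hampsey et al., 2024, Theorem 4.3), with a different controller. On compact groups, for such trajectories with bounded derivatives, the equivariant error leads to a formula for the feedback (Theorem 4.6).

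## 2 Preliminaries

### 2.1 Notation

Throughout, $\mathbf G$ is a closed connected matrix Lie group of dimension $n\ge1$, with Lie algebra $\mathfrak g$. It is *unimodular* if $\operatorname{tr}\operatorname{ad}_U=0$ for all $U\in\mathfrak g$. Compact, semisimple and nilpotent groups are unimodular, and so is $\mathbf{SE}(3)$. We write $(\operatorname{ad}_U^*P)(W)=P([U,W])$. The annihilator of a subspace $F$ is $F^\circ$.

The state space is $\mathcal M=\mathbf G\times\mathfrak g^*$, with points $x=(Q,P)$. The measure $dx$ is the product of left Haar measure and Lebesgue measure. The inertia $\mathbb I:\mathfrak g\to\mathfrak g^*$ is symmetric and positive definite. We put $J=\mathbb I^{-1}$ and give $\mathfrak g^*$ the inner product $p(Jq)$, with norm $|\cdot|$. For $b\in\mathfrak g^*$, the derivative with respect to $P$ in the direction $b$ is written $\partial_b$.

### 2.2 Dynamics and useful identities

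Fix a subspace $F\subseteq\mathfrak g^*$ of available forces, and consider
$$\dot Q=QU,\qquad \dot P=\operatorname{ad}_U^*P+\tau,\qquad U=JP,\qquad \tau\in F. \tag{1}$$
The norm $|P|$ changes at a rate of at most $|\tau|$, so solutions exist for as long as the input is bounded. Solutions are mapped to solutions by left translation of $Q$, and by the rescaling
$$(Q,P,\tau)(t)\mapsto\big(Q(\lambda t),\lambda P(\lambda t),\lambda^2\tau(\lambda t)\big),\qquad\lambda\ne0. \tag{2}$$
The case $\lambda=-1$ is time reversal.

A *pulse* on $[t_0,t_1]$ is a smooth $F$-valued input with compact support in $(t_0,t_1)$. A *feedback* is a smooth map $k:[0,\infty)\times\mathcal M\to F$ that is bounded on every set $[0,T]\times\mathcal M$. Its closed-loop flow maps $\Phi_{t,t_0}$ are diffeomorphisms of $\mathcal M$.

The *symmetric product* on $\mathfrak g^*$ is
$$p*q=\operatorname{ad}^*_{Jp}q+\operatorname{ad}^*_{Jq}p.$$
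Let $X$ be the vector field (1) with $\tau=0$, and let $Z=\partial_t+X$. Differentiating $X$ with respect to $P$ gives
$$[\partial_b,Z]=(Q\,Jb,\ b*P),\qquad[\partial_c,[\partial_b,Z]]=\partial_{b*c}. \tag{3}$$
The configuration and momentum components of $X$ have divergences $-\operatorname{tr}\operatorname{ad}_U$ and $\operatorname{tr}\operatorname{ad}_U$. Hence $\operatorname{div}X=0$, and the flow of every open-loop input preserves $dx$.

### 2.3 Densities

For smooth functions $\rho(t,x)\in\mathbb R$ and $m(t,x)\in F$, define the linear operator
$$\mathcal D(\rho,m)=Z\rho+\operatorname{div}_Pm.$$
Let $k$ be a feedback and $N\subset\mathcal M$ a compact set, and put $N_t=\Phi_{t,t_0}(N)$. If $m=\rho k$ near the solutions starting in $N$, then Liouville's formula gives
$$\frac{d}{dt}\int_{N_t}\rho\,dx=\int_{N_t}\mathcal D(\rho,m)\,dx. \tag{4}$$

## 3 Actuation and Controllability for Euler–Poincaré Equations

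### 3.1 Generating subspaces

Let $S(J)$ be the smallest subspace of $\mathfrak g^*$ that contains $F$ and is closed under $*$. We call $F$ *generating* if $S(J)=\mathfrak g^*$.

This is a finite test. Start with a basis of $F$, and append products of two listed vectors for as long as this enlarges the span. We call the result an *adapted basis* $b_1,\dots,b_d$ of $S(J)$. If $F$ is generating, then by (3) the fields
$$Y_j=\partial_{b_j},\qquad Y_{n+j}=[\partial_{b_j},Z],\qquad j=1,\dots,n, \tag{5}$$
form a global frame on $\mathcal M$. They lie in the Lie algebra generated by $Z$ and the fields $\partial_b$, $b\in F$.

For generic inertia, the outcome of the test depends only on $F$ and the ideals of $\mathfrak g$.

**Theorem 3.1.** *If $F^\circ$ contains a nonzero ideal of $\mathfrak g$, then $F$ is not generating for any inertia. Otherwise, $F$ is generating for every $J$ outside the zero set of a nonzero polynomial.*

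*Proof.* The annihilator of an ideal is closed under $*$, which proves the first claim.

Suppose that $F^\circ$ contains no nonzero ideal, so in particular $F\neq0$. Choose a positive definite $J$ that maximises $d=\dim S(J)$, and an adapted basis $b_1,\dots,b_d$ of $S=S(J)$. Forming the same products with a symmetric map $J'$ gives vectors $b_i(J')$ that are polynomial in $J'$. For $J'$ near $J$ they are independent, and by maximality they span $S(J')$. By induction on $i$,
$$J'b_l=Jb_l\ \text{ for all } l<j\quad\Longrightarrow\quad b_i(J')=b_i\ \text{ for all } i\le j. \tag{6}$$
Put $\mathfrak k_j=\{b_1,\dots,b_j\}^\circ$, $\mathfrak k_0=\mathfrak g$ and $\mathfrak h=\mathfrak k_d\subseteq F^\circ$. We will show that $\mathfrak h$ is an ideal. Then $d=n$, and $\det(b_1(J'),\dots,b_n(J'))$ is the required polynomial.

First we show that $\mathfrak h$ is a subalgebra. Take $h\in\mathfrak h$, and take $v\in\mathfrak k_{d-1}$ with $b_d(v)=1$. For small $s\ne0$ set
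$$J'p=Jp+s\big(p(v)h+p(h)v\big).$$
By (6), $S(J')=S$. For $p\in S$, the values of $p*p$ for $J'$ and $J$ differ by $2s\,p(v)\operatorname{ad}_h^*p$, so this vector lies in $S$. Since $p(v)\neq0$ on a dense subset of $S$, we obtain $\operatorname{ad}_h^*S\subseteq S$. Thus $[h,\mathfrak h]\subseteq\mathfrak h$. Moreover, for $p\in S$,
$$0=(p*p)(h)=-2(\operatorname{ad}_h^*p)(Jp), \tag{7}$$
so $\operatorname{ad}_h^*$ is skew-symmetric on $S$.

Let $\mathfrak n=\{w:[w,\mathfrak h]\subseteq\mathfrak h\}$, which is a subalgebra containing $\mathfrak h$, and let $V=\mathfrak n^\circ\subseteq S$. The space $V$ is invariant under $\operatorname{ad}_u^*$ for $u\in\mathfrak n$, and contains $\operatorname{ad}_h^*S$ for $h\in\mathfrak h$. For $u\in\mathfrak n$, let $D_u$ differentiate functions on $V$ along the field $p\mapsto\operatorname{ad}_u^*p$. The commutator of $D_u$ and $D_{u'}$ is $D_{[u,u']}$ up to sign. By (7), the function $a(p)=p(Jp)$ satisfies $D_ha=0$ for all $h\in\mathfrak h$.

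We prove $\mathfrak k_j\subseteq\mathfrak n$ by downward induction, starting from $j=d$. Assume it for some $j\ge1$, and take $w\in\mathfrak k_{j-1}$. Set $J_sp=Jp+s\,p(w)w$ and $g(p)=p(w)^2$. By (6),
$$S(J_s)^\circ\subseteq\mathfrak k_j\subseteq\mathfrak n,\qquad\text{and hence}\qquad V\subseteq S(J_s).$$
Given $h\in\mathfrak h$, choose a smooth curve $h_s\in S(J_s)^\circ$ with $h_0=h$. Its derivative $h'$ at $s=0$ lies in $\mathfrak n$. Identity (7) for $J_s$ reads $D_{h_s}(a+sg)=0$ on $V$. Differentiating in $s$ gives
$$D_{h'}a+D_hg=0.$$
Apply $D_h$ to this equation. The first term vanishes, because $D_ha=0$ and $[h,h']\in\mathfrak h$. Therefore $D_h^2g=0$.

For $p\in V$, the function $t\mapsto g(\exp(t\operatorname{ad}_h^*)p)$ is thus affine and nonnegative on $\mathbb R$, hence constant. So $(\exp(t\operatorname{ad}_h^*)p)(w)$ is constant, and $(\operatorname{ad}_h^*p)(w)=0$. In particular, $w$ annihilates $(\operatorname{ad}_h^*)^2S$, which equals $\operatorname{ad}_h^*S$ by skew-symmetry. This says that $[h,w]\in\mathfrak h$. Hence $w\in\mathfrak n$, which completes the induction. The case $j=0$ gives $\mathfrak n=\mathfrak g$. ∎

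For generic inertia, therefore, any single nonzero force is generating on a simple group. On a semisimple group, a single force is generating if it does not vanish on any simple factor. On $\mathbf{SE}(3)$ every nonzero ideal contains the translations, so any single wrench that is not a pure torque is generating. Here "generic" refers to all inertias on $\mathfrak{se}(3)$, as for a body with added mass.

### 3.2 Steering between states

Our constructions use the following hypothesis.

**(H)** *Either $\mathbf G$ is unimodular and $F$ is generating, or $F=\mathfrak g^*$.*

The next lemma combines the classical recurrence and reversal arguments mentioned in the introduction.

**Lemma 3.2.** *Assume (H), fix $\varepsilon>0$, and call a pulse small if $|\tau|<\varepsilon$.*

1. *Any state can be steered to any other by a small pulse.*
2. *For each compact $C\subset\mathcal M$ there is $T$ such that every point of $C$ can be reached from $(I,0)$ by a small pulse, in any prescribed time of at least $T$.*
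3. *Every state can be reached from $(I,0)$ in time $1$ by some pulse.*

*Proof.* We first bring an arbitrary momentum $P_0$ to zero. If $F=\mathfrak g^*$, let $\bar P$ be the free solution from $P_0$ and put $P(t)=\dot s(t)\bar P(s(t))$, with $s(0)=0$. The required input is $\ddot s\,\bar P(s)$. It is a small pulse if $\dot s$ is a sufficiently slow smooth step from $1$ to $0$.

In the unimodular case, let $A$ be the closure of the set of momenta reachable from $P_0$ by small pulses. It has interior by Proposition A.1. Let $X^P$ be the momentum component of $X$. Each constant input $b\in F$ with $|b|<\varepsilon$ is an $L^1$ limit of small pulses. So $A$ is forward invariant under $X^P+\partial_b$, and
$$(X^P+\partial_b)1_A\ge0$$
as a distribution. The flow of $X^P$ preserves the finite measure $\exp(-|P|^2)\,dP$. It therefore maps $A$ onto $A$ up to a null set, and $X^P1_A=0$. Using $b$ and $-b$ gives $\partial_b1_A=0$ for $b\in F$, and (3) extends this to all $b\in\mathfrak g^*$. Thus $1_A$ is almost everywhere constant, and $A=\mathfrak g^*$. By Proposition A.1, a nonempty open set of momenta can be steered to zero by small pulses. Some point of this set is reachable from $P_0$.

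Next, let $\Gamma$ be the set of $Q$ such that a small pulse steers $(I,0)$ to $(Q,0)$. Left translation and time reversal show that $\Gamma$ is a subgroup. By Proposition A.1, a nonempty open set $O\subset\mathcal M$ is reachable from $(I,0)$ by small pulses in time $1$. Apply to all of $O$ a small pulse that brings one of its points to rest. The image is open and meets $\mathbf G\times\{0\}$. So $\Gamma$ has interior, and $\Gamma=\mathbf G$ by connectedness. Every state can be steered to rest and, by reversal, reached from rest. This proves 1.

A small pulse that steers a point of $O$ to $y$ maps $O$ onto a neighbourhood of $y$. Cover $C$ by finitely many such neighbourhoods. Since one may wait at $(I,0)$, this proves 2.

Finally, apply 2 to $\{(Q,sP):0\le s\le1\}$, with $T\ge1$. Reach $(Q,P/T)$ in time $T$, and use (2) with $\lambda=T$. This proves 3. ∎

## 4 Control Error and Tracking

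A *feasible trajectory* is a smooth solution $x_d=(Q_d,P_d)$ of (1) on $[0,\infty)$, with input $\tau_d(t)\in F$. It is *bounded* if $Q_d$, $Q_d^{-1}$ and $P_d$ are bounded. The first two bounds are assumed in (Hampsey et al., 2024, Theorem 4.3), and the third is used in its proof.

Following that paper, give $\mathcal M$ the product $(Q_1,P_1)(Q_2,P_2)=(Q_1Q_2,\operatorname{Ad}^*_{Q_2}P_1+P_2)$ and define the error
$$e=xx_d^{-1}=(Q_E,P_E)=\big(QQ_d^{-1},\ \operatorname{Ad}^*_{Q_d^{-1}}(P-P_d)\big).$$
We write $|e|=\|Q_E-I\|+|P_E|$, using the Frobenius norm. Put $\bar J=\operatorname{Ad}_{Q_d}J\operatorname{Ad}^*_{Q_d}$ and $\mu_d=\operatorname{Ad}^*_{Q_d^{-1}}P_d$. For $\tau=\tau_d+v$, Theorem 4.1 of the same paper gives
$$\dot Q_E=Q_E\,\bar JP_E,\qquad\dot P_E=\operatorname{ad}^*_{\bar JP_E}(P_E+\mu_d)+\operatorname{Ad}^*_{Q_d^{-1}}v. \tag{8}$$

### 4.1 Convergence to an arbitrary feasible trajectory

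The linearisation along $x_d$ may be uncontrollable. We therefore approach $x_d$ through a chain of open sets that need not contain it.

**Lemma 4.1.** *Let $F$ be generating, $x_d$ feasible, $\varepsilon>0$, and $\delta:[0,\infty)\to(0,\infty)$ continuous. There are nonempty open sets $O_0,O_1,\ldots\subset\mathcal M$ with the following property. If $x(j)\in O_j$, then there is a pulse $v$ on $[j,j+1]$, with $|v|<\varepsilon$, such that the input $\tau_d+v$ gives*
$$x(j+1)\in O_{j+1},\qquad |e(t)|<\delta(t)\ \text{ on }[j,j+1].$$

*Proof.* We construct compact neighbourhoods $C_j$ of $x_d(j)$, with $C_0$ arbitrary. Given $C_j$, apply Proposition A.1 on $[j,j+1]$, with input $\tau_d$ and final state $x_d(j+1)$. This gives pulses $v_j,w_1,\dots,w_{2n}$. Let $B_j(y,c)$ be the state at time $j$ of the solution that ends at $y$ under the input $\tau_d+v_j+\sum c_iw_i$.

If $v_j$ is taken small enough, then $|v_j|<\varepsilon$ and the following hold for $y=x_d(j+1)$:

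- $c\mapsto B_j(y,c)$ is a local diffeomorphism at $0$;
- $B_j(y,0)$ lies in the interior of $C_j$;
- the solution with $c=0$ satisfies $|e|<\delta$ on $[j,j+1]$.

These conditions are open in $y$, so they hold on a compact neighbourhood $C_{j+1}$ of $x_d(j+1)$.

An inverse limit of nonempty compact metric spaces is nonempty. Hence there are points $y_j\in C_j$ with $y_j=B_j(y_{j+1},0)$ for all $j$. Let $O_j$ be the image under $B_j(y_{j+1},\cdot)$ of a sufficiently small open ball about $0$. Then $O_j$ is open and contains $y_j$. Each of its points is steered to $y_{j+1}\in O_{j+1}$ within the stated bounds. ∎

**Lemma 4.2.** *Assume (H), and let $x_d,\varepsilon,\delta$ be as in Lemma 4.1. There is a sequence of smooth pairs $(\rho_i,m_i)$ on $[0,\infty)\times\mathcal M$ such that:*

1. *$\rho_i\ge0$ and $\mathcal D(\rho_i,m_i)=0$, and at each point some $\rho_i$ is positive;*
2. *the support of $\rho_i$ is compact over bounded time intervals, and lies in $\{|e|<\delta(t)\}$ after some time $t_i$;*
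3. *$|m_i|\le\gamma(t)\rho_i$, where $\gamma$ is locally bounded and independent of $i$. If $x_d$ is bounded, one can take $\gamma=|\tau_d|+\varepsilon$.*

*Proof.* We may assume $\delta\le1/2$. Let $E_1\subseteq E_2\subseteq\cdots$ be compact sets with union $\mathcal M$, and fix $l$ and $x\in E_l$.

Starting from $x$, apply zero input on $[0,l]$. Then steer to $(I,0)$, wait, and steer to a point of $O_j$, arriving at an integer time $j$. This is possible by parts 1 and 3 of Lemma 3.2. If $x_d$ is bounded, all the $O_j$ lie in one compact set, so by part 2 every pulse can be taken small.

Add $\chi(t)\tau_d(t)$ to this input, where $\chi$ is a smooth cutoff with values in $[0,1]$ and $\chi=1$ near $j$. If the support of $\chi$ is short enough, the final state is still in $O_j$. By continuity, there is a smooth bump function $\beta\ge0$, with $\beta(x)>0$, whose whole support is carried into $O_j$ by this input $\tau(t)$. Transport $\beta$ by the flow to obtain $\rho$ on $[0,j]\times\mathcal M$, and put $m=\rho\tau$. Then $\mathcal D(\rho,m)=0$.

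At time $j$ the density has compact support in $O_j$. Every point of the support has a neighbourhood on which a single input satisfies the conclusion of Lemma 4.1. Split the density by a finite partition of unity, transport each piece by its own input, and add the resulting pairs. At time $j+1$ the sum has compact support in $O_{j+1}$, and we repeat. All inputs equal $\tau_d$ near the times $j,j+1,\dots$, so the resulting pair is smooth.

For each $l$, keep finitely many pairs such that the sets $\{\beta>0\}$ cover $E_l$. Every point $(t,y)$ lies on a free solution starting in some $E_l$ with $l\ge t$, which gives the positivity in 1. Property 2 holds by construction. On $[0,T]$ only pairs with $l<T$ use nonzero inputs, and each uses finitely many. This gives a locally bounded $\gamma$. When $x_d$ is bounded, every input used has norm at most $|\tau_d|+\varepsilon$. ∎

**Theorem 4.3.**

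*(a) Assume (H). Let $x_d$ be feasible and let $\delta:[0,\infty)\to(0,\infty)$ be continuous. There is a feedback $k$ such that, for every $t_0\ge0$ and almost every $x(t_0)$,*
$$|e(t)|<\delta(t)\quad\text{for all sufficiently large }t.$$
*If $x_d$ is bounded and $\varepsilon>0$, one can also ensure $|k(t,x)|\le|\tau_d(t)|+\varepsilon$ everywhere.*

*(b) If $F$ is not generating, then the initial states from which some input gives exponential convergence to $(I,0)$ form a null set.*

*Consequently, on a unimodular group, $F$ is generating if and only if every feasible trajectory admits a feedback under which $|e|$ decays exponentially from almost every initial state.*

*Proof.* For (a), apply Lemma 4.2 with $\delta/2$. Choose a smooth function $\zeta(t,x)\in[0,1]$ that equals $0$ where $|e|\le\delta/2$ and $1$ where $|e|\ge\delta$. By properties 2 and 3, each integral
$$A_i=\int_0^\infty\!\!\int_{\mathcal M}\big(\rho_i\zeta+|\rho_iZ\zeta+\partial_{m_i}\zeta|\big)\,dx\,dt$$
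is finite. Choose $c_i>0$ so small that $\sum c_iA_i<\infty$ and that the series
$$\rho=\sum_ic_i\rho_i,\qquad m=\sum_ic_im_i \tag{9}$$
converge locally uniformly with all derivatives. Then $\rho>0$ and $\mathcal D(\rho,m)=0$. The quotient $k=m/\rho$ is a feedback with $|k|\le\gamma$.

By (4), the closed-loop flow carries $\rho(t_0,\cdot)\,dx$ to $\rho(t,\cdot)\,dx$. Along solutions, $\dot\zeta=Z\zeta+\partial_k\zeta$. Therefore
$$\int_{\mathcal M}\rho(t_0,x)\int_{t_0}^\infty(\zeta+|\dot\zeta|)\big(t,\Phi_{t,t_0}(x)\big)\,dt\,dx\le\sum_ic_iA_i<\infty.$$
So along almost every solution both $\zeta$ and $\dot\zeta$ are integrable, which forces $\zeta\to0$. Once $\zeta<1$ we have $|e|<\delta$.

For (b), write $P=p+y$, with $p\in S=S(J)$ and $y\perp S$. Both $\tau$ and $p*p$ lie in $S$. Hence $\dot y$ is the projection of $\frac12(2p+y)*y$ onto $S^\perp$, and $|\dot y|\le C|P||y|$. It follows that
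$$|y(t)|\ge|y(0)|\exp\Big(-C\int_0^t|P|\,ds\Big).$$
If $P$ decays exponentially, this forces $y(0)=0$. The set $\mathbf G\times S$ is null.

The last statement follows from (a) with $\delta(t)=\exp(-t)$, and from (b) with the constant trajectory $x_d=(I,0)$. ∎

The feedback in (a) depends on the whole desired trajectory. Its derivatives need not be bounded in time, and the duration of the transient depends on the initial state.

### 4.2 Density and Lyapunov analysis

Now let $x_d$ be bounded. Near the identity, use the error coordinates $z=(\xi,\pi)=(\log Q_E,P_E)$. The linearisation of (8) is
$$\dot\xi=\bar J\pi,\qquad\dot\pi=\operatorname{ad}^*_{\bar J\pi}\mu_d+\operatorname{Ad}^*_{Q_d^{-1}}v,\qquad v\in F. \tag{10}$$
We call $x_d$ *stabilisable* if there is a smooth bounded gain $K(t)$ such that $v=K(t)z$ makes (10) uniformly exponentially stable.

If $F=\mathfrak g^*$, every bounded trajectory is stabilisable, since a bounded gain imposes $\ddot\xi=-2\dot\xi-\xi$.

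Under (H), every finite piece of a feasible trajectory is part of a periodic stabilisable one. To see this, extend its input to a pulse, append a pulse $v$ from Proposition A.1, and close the orbit by Lemma 3.2. The linearisation is periodic and controllable over one period, hence uniformly completely controllable. Such a system is uniformly exponentially stabilised by a bounded gain (Ikeda et al., 1972).

Fix a stabilisable trajectory and $\varepsilon>0$, and put $\kappa=\tau_d+K(t)z$. Let $\Psi(s,t)$ be the transition matrix of the stabilised system (10). The matrix $\int_t^\infty\Psi(s,t)^\top\Psi(s,t)\,ds$ is bounded and uniformly positive definite, and its quadratic form has derivative $-|z|^2$ along that system (Khalil, 2002, Theorem 4.12). Let $\Pi(t)$ be a constant multiple of this matrix, and define
$$\mathcal L=z^\top\Pi(t)z,$$
with $\mathcal L=\infty$ outside the chart.

The nonlinear terms of (8) are $O(|z|^2)$ uniformly in $t$. If the multiple is large enough, then $\{\mathcal L\le5\}$ lies in a fixed compact part of the chart, and on this set
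$$|Kz|\le\varepsilon,\qquad(Z+\partial_\kappa)\mathcal L\le-2\lambda\mathcal L \tag{11}$$
for some $\lambda>0$. The functions $\operatorname{div}_P\kappa$ and $\partial\mathcal L/\partial P$ are bounded there. Fix $\delta_0>0$ such that $|e|<\delta_0$ implies $\mathcal L<1$.

We join $\kappa$ to a global law by adding densities, following the idea of (Rantzer and Ceragioli, 2001). Let $\chi$ be a smooth function of $\mathcal L$ with values in $[0,1]$, equal to $0$ for $\mathcal L\le1$ and to $1$ for $\mathcal L\ge2$. For constants $a,B>0$, let
$$\theta=B\exp\Big(-\frac a{4-\mathcal L}\Big)\ \text{ for }\mathcal L<4,\qquad\theta=0\ \text{ otherwise}.$$

**Lemma 4.4.** *Let $(\rho,m)$ be a smooth pair with $\rho>0$ such that:*

1. *$|m|\le(|\tau_d|+\varepsilon)\rho$ and $\sup_t\int\rho\,dx<\infty$;*
2. *$m-\rho\kappa$ is bounded on $\{1\le\mathcal L\le3\}$, and $\mathcal D(\rho,m)\ge0$ on $\{\mathcal L\ge1\}$;*
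3. *for each $\eta>0$ there are $C\ge1$ and $t_*$ with $\int_{\mathcal L\ge1}(\rho-C\,\mathcal D(\rho,m))^+dx\le\eta$ for all $t\ge t_*$.*

*Then, for suitable $a$ and $B$, the feedback*
$$k=(1-\chi)\kappa+\chi\,\frac{m+\theta\kappa}{\rho+\theta} \tag{12}$$
*satisfies $|k|\le|\tau_d|+\varepsilon$ and gives $\dot{\mathcal L}\le-\lambda\mathcal L$ on $\{\mathcal L\le3\}$. For every initial time, almost every solution enters $\{\mathcal L<3\}$.*

*Proof.* The law (12) is smooth. It is a convex combination of $\kappa$ and $m/\rho$, and equals $m/\rho$ where $\mathcal L\ge4$. This gives the bound on $k$.

On $\{2\le\mathcal L<4\}$, (11) gives
$$\mathcal D(\theta,\theta\kappa)\ge\theta\Big(\frac{2a\lambda\mathcal L}{(4-\mathcal L)^2}+\operatorname{div}_P\kappa\Big)\ge\theta\,(a\lambda+\operatorname{div}_P\kappa).$$
Choose $a$ so large that $\mathcal D(\theta,\theta\kappa)\ge\theta$ wherever $\mathcal L\ge2$.

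The difference $k-\kappa=\chi(m-\rho\kappa)/(\rho+\theta)$ vanishes on $\{\mathcal L\le1\}$ and is $O(\exp(a)/B)$ on $\{1\le\mathcal L\le3\}$. For large $B$, (11) therefore gives $\dot{\mathcal L}\le-\lambda\mathcal L$ on $\{\mathcal L\le3\}$.

Let $N$ be a compact set of states at time $t_0$ whose solutions satisfy $\mathcal L\ge3$ on $[t_0,t_1]$. Put $M(t)=\int_{N_t}(\rho+\theta)\,dx$. Then $M\le\bar M$ for a constant independent of $N$, $t_0$ and $t_1$. Near these solutions $(\rho+\theta)k=m+\theta\kappa$, so (4) gives
$$\dot M\ge\int_{N_t}\big(\mathcal D(\rho,m)+\theta\big)\,dx\ge0.$$
Given $\eta$, take $C$ and $t_*$ from condition 3, and put $t'=\max(t_0,t_*)$. If $t_1\ge t'$, then $M\le C\dot M+\eta$ on $[t',t_1]$. So $(M-\eta)\exp(-t/C)$ is nondecreasing there, and
$$M(t_0)\le M(t')\le\eta+\bar M\exp\big(-(t_1-t')/C\big). \tag{13}$$
If the solutions from $N$ never enter $\{\mathcal L<3\}$, let $t_1\to\infty$ and then $\eta\to0$. This gives $M(t_0)=0$, so $N$ is null. The set of all such initial states is closed, hence a countable union of compact null sets. ∎

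**Theorem 4.5.** *Assume (H). Let $x_d$ be feasible, bounded and stabilisable, and let $\varepsilon>0$. There is a feedback with $|k|\le|\tau_d|+\varepsilon$ under which the identity is a uniformly locally exponentially stable equilibrium of the error dynamics. For every initial time, its basin of attraction is open and has a null complement.*

*Proof.* Apply Lemma 4.2 with $\delta\equiv\delta_0$, and form the sums (9). Each $\rho_i$ has constant finite mass, and vanishes on $\{\mathcal L\ge1\}$ after time $t_i$. In particular, each $m_i-\rho_i\kappa$ is bounded on $\{1\le\mathcal L\le3\}$. Sufficiently small weights $c_i$ therefore give conditions 1 and 2 of Lemma 4.4.

By dominated convergence, $\int_{\mathcal L\ge1}\rho\,dx\to0$ as $t\to\infty$. This gives condition 3. The lemma now yields exponential stability. The basin consists of the states whose solutions enter $\{\mathcal L<3\}$, so it is open and its complement is null. ∎

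### 4.3 A formula on compact groups

On a compact group, no open-loop planning or infinite series is needed. We define one vector field on the error space and move it along the desired trajectory by right translation.

Normalise Haar measure to have mass one. Let $g(P)$ be the probability density proportional to $\exp(-|P|^2)$. Let $\beta_1(Q)$ and $\beta_2(P)$ be smooth probability densities, with $\beta_2$ radial, such that $\beta=\beta_1\beta_2$ is supported in $\{|e|<\delta_0\}$. Using the Laplacian of a bi-invariant metric on $\mathbf G$, put
$$V_1=\nabla\Delta^{-1}(1-\beta_1),\qquad V_2(P)=P\int_0^1s^{n-1}(g-\beta_2)(sP)\,ds.$$
Then $\operatorname{div}V_1=1-\beta_1$ and $\operatorname{div}V_2=g-\beta_2$. The field $(gV_1,\beta_1V_2)$ on $\mathcal M$ therefore has divergence $g-\beta$.

Push this field forward by $e\mapsto e\,x_d(t)$, and write the result in the frame (5) as $\sum_j\varphi_jY_j$. Expand the commutators defining each $Y_j$ as sums of compositions of $Z$ and $\partial_{b_i}$, $i\le\dim F$. Collecting terms by their outermost factor defines functions $\hat\rho$ and $\hat m_i$ with
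$$\sum_{j=1}^{2n}Y_j\varphi_j=Z\hat\rho+\sum_{i\le\dim F}\partial_{b_i}\hat m_i. \tag{14}$$
Solving an underdetermined equation by differentiation in this way is a device of (Gromov, 1986), used in control in (Coron, 1992). Finally, for $\sigma>0$, set
$$\rho_0=(1+|P|^2)^{-n},\qquad\rho=\rho_0+\sigma\hat\rho,\qquad m=\sigma\sum_{i\le\dim F}\hat m_ib_i. \tag{15}$$

**Theorem 4.6.** *Let $\mathbf G$ be compact and $F$ generating. Let $x_d$ be feasible and stabilisable, with $P_d$ and each of its derivatives bounded. For small $\sigma$ and suitable $a,B$, the feedback (12), (15) has the properties stated in Theorem 4.5. In addition:*

1. *Its value at time $t$ depends only on the state, $Q_d(t)$, finitely many derivatives of $P_d$ at $t$, and $K(t),\Pi(t)$. If $x_d$ and $K$ have a common period, then $k$ has that period.*
2. *For each $\eta>0$ there is $T$, independent of $t_0$, such that the initial states whose solutions have not entered $\{\mathcal L<3\}$ by time $t_0+T$ have measure at most $\eta$ with respect to $\rho_0\,dx$.*

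*Proof.* Call a function *rapidly decreasing* if it and each of its derivatives in $(t,Q,P)$ decay faster than every power of $|P|$, uniformly in $(t,Q)$. This class is preserved by $Z$, by $\partial_b$, and by multiplication by polynomials in $P$.

The function $g-\beta_2$ is radial and has integral zero. So for large $|P|$ we have $V_2(P)=-P\int_1^\infty s^{n-1}g(sP)\,ds$, which is rapidly decreasing. By (3), the change between the frame (5) and a constant left-trivialised frame is polynomial in $P$ in both directions. The bounds on $x_d$ then show that $\varphi_j$, $\hat\rho$ and $\hat m_i$ are rapidly decreasing. For small $\sigma$ it follows that
$$\tfrac12\rho_0\le\rho\le2\rho_0,\qquad|m|\le\varepsilon\rho.$$

The fields $Y_j$ are divergence free, right translation preserves $dx$, and $Z\rho_0=0$. Thus (14) gives
$$\mathcal D(\rho,m)=\sigma\operatorname{div}\sum_j\varphi_jY_j=\sigma\big(g(P_E)-\beta(e)\big).$$
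On $\{\mathcal L\ge1\}$ this is at least $g_*(P)=c_1\exp(-c_2|P|^2)$, for positive constants independent of $t$. By dominated convergence, $\int(2\rho_0-Cg_*)^+dx\to0$ as $C\to\infty$. All the conditions of Lemma 4.4 therefore hold, with $t_*=0$.

Statement 1 follows from the construction. Statement 2 follows from (13), since $t'=t_0$ and $M(t_0)\ge\frac12\int_N\rho_0\,dx$. ∎

### 4.4 The role of the hypotheses

Unimodularity cannot be dropped from Theorem 4.3. On the connected affine group of the line, take a basis with $[e_1,e_2]=e_2$, the identity inertia, and $F$ spanned by the dual vector $e^2$. Then $e^2*e^2=-2e^1$, so $F$ is generating. However, $\dot P_1=-P_2^2$ for every input. No solution that starts with $P_1<0$ converges to rest.

Stabilisability cannot simply be dropped from Theorem 4.5 either. The following is a form of the obstruction in (Lewis, 1997).

**Proposition 4.7.** *Let $n\ge2$ and let $F=\mathbb Rb$ be generating. No feedback makes $(I,0)$ both Lyapunov stable and attractive from almost every nearby state.*

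*Proof.* Since $b*b\notin F$, there is $W_0\in F^\circ$ with $(b*b)(W_0)>0$. Let $\mathbb P$ be the orthogonal projection of $\mathfrak g^*$ onto $F^\perp$. Near $I$, define
$$W(Q)=W_0+c\,J\,\mathbb P\,\mathbb I\log Q\in F^\circ.$$
The derivative of $P(W(Q))$ along (1) is a quadratic form in $P$ that does not involve $\tau$. At $Q=I$ it equals
$$\tfrac12(P*P)(W_0)+c|\mathbb PP|^2.$$
The first term is positive on $F\setminus\{0\}$, so the form is positive definite for large $c$. It remains so for $Q$ in a neighbourhood of $I$. A solution that starts with $P(W(Q))>0$ must therefore leave this neighbourhood if it is to converge to rest. Such states form an open set with $(I,0)$ in its closure. ∎

## 5 Example: one torque on $\mathbf{SO}(3)$

### 5.1 Attitude dynamics and actuation

Identify $\mathfrak{so}(3)$ and its dual with $\mathbb R^3$, and let $J=\operatorname{diag}(J_1,J_2,J_3)$ with $J_1>J_2>J_3>0$. With one body-fixed torque axis $f=(f_1,f_2,f_3)$, system (1) becomes
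$$\dot R=R(Jp)^\times,\qquad\dot p=p\times Jp+uf,\qquad u\in\mathbb R.$$
Assume that
$$f_2\ne0,\qquad(J_1-J_2)f_1^2\ne(J_2-J_3)f_3^2. \tag{16}$$

A subspace closed under $*$ is invariant under the free motion. An invariant line is a principal axis. An invariant plane meets the Euclidean unit sphere in an invariant circle with finitely many equilibria. The conserved quantity $p^\top Jp$ is then equal to a constant $h$ on that circle. So the quadratic form of $J-hI$ vanishes on a plane, which forces $h=J_2$. The plane therefore lies in the cone $(J_1-J_2)p_1^2=(J_2-J_3)p_3^2$.

By (16), $f$ lies in none of these subspaces, so $\mathbb Rf$ is generating. Theorem 4.3 applies to every feasible attitude trajectory.

### 5.2 Tracking a spin about the intermediate axis

**Proposition 5.1.** *Assume (16), and let $R_d(t)=R_0\exp(t\omega e_2^\times)$ with $\omega\ne0$. For every $\varepsilon>0$ there is a smooth feedback of period $2\pi/|\omega|$, with $|uf|\le\varepsilon$, that makes this trajectory, including its phase, locally exponentially stable with an open basin of full measure.*

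*Proof.* Here $\Omega_d=\omega e_2$, $p_d=(\omega/J_2)e_2$ and $\tau_d=0$. In the variables $\eta=R_d^\top\xi$ and $q=R_d^\top\pi$, system (10) is time-invariant:
$$\dot\eta=\eta\times\Omega_d+Jq,\qquad\dot q=q\times\Omega_d+p_d\times Jq+uf.$$
The vector $y=q+\eta\times p_d$ satisfies $\dot y=y\times\Omega_d+uf$. Put $\alpha=\sqrt{J_1-J_2}$ and $\gamma=\sqrt{J_2-J_3}$. The eigenvalue $0$ is double, and has a single Jordan block because $\dot\eta_2=J_2q_2$. The left eigenvectors, written as linear functionals, are therefore the following.

| Eigenvalue | Left eigenvector | Coefficient of $u$ |
|---|---|---|
| $0$ | $q_2$ | $f_2$ |
| $\mp\omega\alpha\gamma/J_2$ | $\alpha q_1\pm\gamma q_3$ | $\alpha f_1\pm\gamma f_3$ |
| $\pm i\omega$ | $y_1\pm iy_3$ | $f_1\pm if_3$ |

Every coefficient is nonzero by (16). By the Hautus test the system is controllable, so a constant gain in $(\eta,q)$ stabilises it. This gives a periodic gain $K(t)$, and Theorem 4.6 applies. ∎

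## 6 Conclusion

We have characterised the body-fixed actuators with which an Euler–Poincaré system on a connected unimodular matrix Lie group can track every feasible trajectory, with exponential convergence from almost every state. They must generate the dual Lie algebra under the symmetric product. For generic inertia, the only obstruction is an ideal that all of them annihilate. Along bounded trajectories with stabilisable linearisation, the convergence can be combined with exponential stability and an arbitrarily small force margin. We have not treated disturbances or model error, and we leave open the corresponding criterion on groups that are not unimodular.

## Appendix

The following fact is classical; see (Sontag, 1992) for a stronger statement. We prove the form needed here by the maximal rank argument of (Krener, 1974).

**Proposition A.1.** *Let $F$ be generating, $\tau_0$ a smooth $F$-valued input on $[t_0,t_1]$, and $\eta>0$. Fix $x(t_0)$. There are pulses $v,w_1,\dots,w_{2n}$, with $|v|<\eta$, such that under the input $\tau_0+v+\sum c_iw_i$ the map $c\mapsto x(t_1)$ is a local diffeomorphism at $c=0$. The same holds with the roles of $x(t_0)$ and $x(t_1)$ exchanged.*

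*Proof.* Consider all times $t\in(t_0,t_1)$ and pulses $v,w_1,\dots,w_r$ on $[t_0,t]$, with $|v|<\eta$, for which $c\mapsto x(t;c)$ has rank $r$ at $0$. Choose one such family with $r$ maximal. On a small open ball $\mathcal B$ about $0$, this map is an embedding and $|v+\sum c_iw_i|<\eta$. After time $t$ all these solutions have the same input $\tau_0$. Hence
$$\Sigma=\{(s,x(s;c)):t<s<t_1,\ c\in\mathcal B\}$$
is a submanifold of dimension $r+1$, and $Z+\partial_{\tau_0}$ is tangent to it.

Suppose that $\partial_b$, for some $b\in F$, is not tangent to $\Sigma$ at $(s,x(s;c))$. Replace $v$ by $v+\sum c_iw_i$, and let $w_{r+1}$ be $b$ times a narrow bump of unit integral centred at $s$. Fix $s'\in(s,t_1)$. As the bump narrows, the variation of $x(s')$ due to $w_{r+1}$ tends to the image of $\partial_b$ under the linearised flow. This limit is independent of the other $r$ variations, which contradicts maximality.

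So every $\partial_b$ with $b\in F$ is tangent to $\Sigma$. The same is then true of $Z$ and of all the fields (5), which forces $r=2n$. Composing with the flow from $t$ to $t_1$ proves the first claim. The second follows by time reversal. ∎
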